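# Nearly Instance-Optimal Boosting over a Stream of Base Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be learned by scanning a pool of $n$ base classifiers with little memory, when an unknown $k$ of them follow a given source distribution and the rest are arbitrary.

We first show that, for *every* source, picky boosting is nearly optimal among all such learners. For an explicit quantity $\Delta=\Delta(\epsilon)$ determined by the source, boosting reaches error $(1+\delta)\epsilon$ from $O(\delta^{-2}\log(1/\epsilon)\log n/\Delta)$ examples. Any learner needs $\Omega(\log n/\Delta)$ examples to get below $(1-\delta)\epsilon$, even if the pool is randomly ordered. These bounds hold when memory times passes is at most $\sqrt n$, and $n$ exceeds a fixed polynomial in $k$, $1/\delta$ and $1/\Delta$. As $n\to\infty$, the best error attainable from any number of examples is half the minimum hinge loss of the source.

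We then find the exact limiting error for each fixed number of passes, when the $k$ classifiers arrive in a prescribed order. A single picky algorithm approaches it on all sources.

## 1 Introduction

When there are very many base classifiers, a learner may be able to do little more than scan them a few times and remember a few. Barutcuoglu, Long and Servedio [4] studied boosting under this constraint. They assumed that an unknown $k$ of the $n$ base classifiers are diverse and weakly accurate, and assumed nothing about the others. They showed that one pass in random order then suffices. They also showed that it can pay to be *picky*, that is, to skip base classifiers that look weak when they arrive.

This leaves two basic questions. Which sources, besides diverse ones, can be learned by scanning? And is boosting the right way to learn them? A scanning algorithm could hash the data, search for interactions, or fit something other than a weighted vote. One might expect each source to call for its own method.

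**Contributions.** We answer both questions for an arbitrary source $\mu$, meaning any joint distribution of a label and $k$ base classifiers. Our lower bounds are unconditional, and apply to learners that know $\mu$ and have unlimited computation.

In Section 2 we define the *gain* $\Delta_\mu(\epsilon)$ of a source, a weak learning condition based on correlation coefficients. Given $\epsilon$ and this gain, a picky booster reaches error about $\epsilon$ from roughly $\log n/\Delta_\mu(\epsilon)$ examples. In Section 3 we prove the converse. To get error below $(1-\delta)\epsilon$ with $m$ examples, $s$ bits of memory and $p$ passes, a learner needs
$$s\,p\,e^{m\Delta_\mu(\epsilon)}>\frac{\delta^3n}{400k^5}.$$
So if $sp\le\sqrt n$ and $n$ is large enough, the following hold.

- The best attainable error is half the minimum hinge loss of $\mu$, however small its Bayes error may be.
- A function of $k$ base classifiers can be learned under all distributions if and only if it is a linear threshold function.
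- The sample complexity of each such function is determined up to a factor $O(\log(1/\epsilon))$. For small constant $\epsilon$ it is $\Theta(k\log n)$ for OR, $\Theta(k^2\log n)$ for majority, and $2^{\Omega(k)}\log n$ for some decision lists. With unlimited memory, $O(k\log n)$ examples suffice in each case.

In Section 4 we fix the number of passes and the order of the $k$ classifiers. We give a formula $V_p(\mu)$ for the best error as $n\to\infty$. A picky algorithm approaches it with $O(\log n)$ bits, and no learner with $n^{o(1)}$ bits beats it. Section 5 gives examples. In particular, a bounded number of passes gives arbitrarily small error exactly when the label is a decision list.

The lower bounds concern worst-case pools, scanned in the same order in every pass. We do not determine the exact $p$-pass error for a random order.

**Earlier work.** Our booster combines known parts: the capped weights of MadaBoost [11], the dense reweightings of [2], and the confidence-rated steps of [22, 13]. Its link with the hinge loss is the duality behind hard-core lemmas and soft margins [16, 15, 23]. The hinge loss was known to be essentially optimal in the worst case among *convex surrogates* [5], and margins were known to be necessary for *non-adaptive* statistical query learning [10]. Here the comparison is with all small-memory scanning algorithms, one source at a time.

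Memory and communication lower bounds for learning mostly split the data by example [6, 9, 14, 21]. For data split by feature, [8, 18] give protocols that compete with linear predictors. Elenberg et al. [12] prove random-order guarantees and a worst-order impossibility result for weakly submodular selection with a value oracle. Our lower bounds use the rectangle and information arguments of [3, 6] and round elimination [19]. The algorithm of Section 4 is related to decision-tree boosting [17] and to streaming selection by conditional independence tests [24].

## 2 Picky boosting for an arbitrary source

**Definition 1 (Sources, pools and learners)** A *source* is a distribution $\mu$ of $(h_1,\dots,h_k,y)\in\{-1,1\}^{k+1}$. A *pool for $\mu$* is a distribution of $(b_1,\dots,b_n,y)\in\{-1,1\}^{n+1}$, with $n\ge2$, such that $(b_{j_1},\dots,b_{j_k},y)\sim\mu$ for some distinct $j_1,\dots,j_k$. The pool is *ordered* if $j_1<\dots<j_k$.

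Draw $m$ training examples and one test example independently from the pool. The *column* of $b_j$ is the list of its $m$ training values. An *$(m,s,p)$-learner* reads the columns in order, $p$ times, and keeps $s\ge1$ bits between columns. It has free access to the training labels, the $n$ values of the test instance, its position in the stream, and its random bits. Its *error* is the probability that it mispredicts the test label.

Since the test instance is free, a learner can accumulate a vote over all $n$ base classifiers without storing the voting weights. Thus Naive Bayes and one-pass AdaBoost, run at finite precision, need only $O(m)$ numbers of memory in this model. Our own algorithms output ordinary classifiers.

**Definition 2 (Cores and gain)** For $0<\epsilon\le1/2$, an *$\epsilon$-core* of $\mu$ is a nonnegative measure $\nu\le\mu$ that gives mass $\epsilon$ to each label. The *gain* of a base classifier $b$ under $\nu$ is
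$$\Gamma(\nu,b)=\max_{\phi:\{-1,1\}\to[-1,1]}\int\big(2y\phi(b)-\phi(b)^2\big)\,d\nu .\tag{1}$$
The gain of the source is
$$\Delta_\mu(\epsilon)=\min_{\epsilon\text{-cores }\nu}\ \max_{i\le k}\ \Gamma(\nu,h_i),$$
or $\infty$ if there is no $\epsilon$-core.

The maximum in (1) is attained by $\phi(a)=\mathbf E_\nu[y\mid b=a]$, and for this choice
$$\int y\phi(b)\,d\nu=\int\phi(b)^2\,d\nu=\Gamma(\nu,b).\tag{2}$$
For an $\epsilon$-core, $\Gamma(\nu,b)$ is $2\epsilon$ times the squared correlation coefficient of $b$ and $y$ under $\nu/2\epsilon$. (A constant has correlation zero.)

The algorithm *PickyCoreBoost* has parameters $\epsilon$, $\delta$ and $\Delta$. Put $\epsilon'=(1+\delta/2)\epsilon$, and let hats denote empirical quantities. Let $\psi(z)=e^{-z}$ for $z\ge0$ and $\psi(z)=1-z$ for $z<0$.

1. If some label has empirical frequency at most $\epsilon'$, output the other label. Otherwise set $f=0$.
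2. Maintain $\theta_1,\theta_{-1}$ so that the weights $\nu(x,y)=\frac1m\min\{1,e^{\theta_y-yf(x)}\}$ on the training examples sum to $\epsilon'$ for each label. Let
$$\Psi=\hat{\mathbf E}\,\psi(yf-\theta_y)-\epsilon'(\theta_1+\theta_{-1}).$$
3. Scan the pool repeatedly. Skip $b$ if $\Gamma(\nu,b)<\Delta$. Otherwise *pick* it, adding $\phi(b)/2$ to $f$, where $\phi$ attains (1). Stop as soon as $\Psi\le0$ or a whole pass picks nothing.
4. Output $\mathrm{sgn}(f-\tau)$, with $\tau$ chosen to minimize the training error.

The first lemma shows that a small sample inherits the gain of the source for all reweightings at once.

**Lemma 3** *Let $0<\delta<1$ and $0<\Delta\le\min\{2\epsilon,\Delta_\mu(\epsilon)\}$. With probability at least $1-e^{-m\delta^2\Delta/40}$, every $\epsilon'$-core $\nu$ of the empirical source $\hat\mu$ has $\max_i\Gamma(\nu,h_i)\ge\Delta$.*

**Proof:** If $\mu$ has no $\epsilon$-core, some label has probability below $\epsilon$. By Bernstein's inequality, $\hat\mu$ then has no $\epsilon'$-core, except with probability $e^{-m\delta^2\epsilon/10}$.

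Otherwise, let $\mathcal M$ be the convex hull of the integrands in (1), over all $\phi$ and all $b=h_i$. This is a compact set of functions with values in $[-3,1]$, and $\max_{M\in\mathcal M}\int M\,d\nu=\max_i\Gamma(\nu,h_i)$. By the minimax theorem, a single $M\in\mathcal M$ has $\int M\,d\nu\ge\Delta$ for all $\epsilon$-cores of $\mu$.

For each label $c$, choose $t_c\in[-3,1]$ with $\mu(y=c,M<t_c)\le\epsilon\le\mu(y=c,M\le t_c)$. Let $A=\epsilon(t_1+t_{-1})$ and $X=(t_y-M)_+$. The core that takes the lowest values of $M$ within each label shows that $A-\mathbf EX\ge\Delta$. In particular $A\ge\Delta$ and $\mathbf EX\le A$. Since $0\le X\le4$, Bernstein's inequality gives $\hat{\mathbf E}X\le\mathbf EX+\delta A/2$, except with probability $e^{-m\delta^2A/40}$. As $M\ge t_y-X$, every $\epsilon'$-core $\nu$ of $\hat\mu$ then has
$$\int M\,d\nu\ge(1+\delta/2)A-\hat{\mathbf E}X\ge A-\mathbf EX\ge\Delta.\qquad\square$$

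We also need the Vapnik–Chervonenkis relative deviation bound.

**Lemma 4 ([1]; see also [7])** *Suppose a class of classifiers realizes at most $G$ labelings of any $2m$ points. The probability that some member has $\mathrm{err}-\widehat{\mathrm{err}}>u\sqrt{\mathrm{err}}$ is at most $4Ge^{-mu^2/4}$.*

**Theorem 5** *There is an absolute constant $C$ for which the following holds. Let $0<\epsilon\le1/2$, $0<\delta,\eta<1$, $0<\Delta\le\min\{2\epsilon,\Delta_\mu(\epsilon)\}$, and*
$$m\ge\frac{C}{\delta^2\Delta}\Big(\ln\frac1\epsilon\,\ln\frac n{\delta\Delta}+\ln\frac2\eta\Big).$$
*On every pool for $\mu$, with probability at least $1-\eta$, PickyCoreBoost outputs a classifier with error at most $(1+\delta)\epsilon$. It makes at most $T=O(\epsilon\ln(1/\epsilon)/\Delta)$ picks and passes, and keeps $O(T(m+\log n))$ bits.*

**Proof:** Suppose first that the algorithm gets past step 1. Since $\psi$ is convex and $-\psi'(z)=\min\{1,e^{-z}\}$, the thresholds in step 2 minimize $\Psi$ for the current $f$. Initially $e^{\theta_c}=\epsilon'/\hat\mu(y=c)$, so
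$$\Psi\le2\epsilon'\ln\frac e{2\epsilon'}\le3\epsilon\ln\frac e{2\epsilon}.$$
The logarithm of $-\psi'$ is 1-Lipschitz. Integrating, for $|a|\le1/2$ we get
$$\psi(z+a)-\psi(z)\le-\psi'(z)(e^{-a}-1)\le-\psi'(z)(a^2-a).$$
Apply this with $a=y\phi(b)/2$. By (2), each pick lowers $\Psi$ by at least $\Gamma(\nu,b)/4\ge\Delta/4$. Hence there are at most $T=\lceil12\epsilon\ln(e/2\epsilon)/\Delta\rceil$ picks and passes. The state can be recomputed from the picked columns and their indices, which gives the memory bound.

In the event of Lemma 3 every pass picks something, so the algorithm stops with $\Psi\le0$. Since $\psi>0$, the number $\theta=(\theta_1+\theta_{-1})/2$ is then positive. Let $\bar f=(f-(\theta_1-\theta_{-1})/2)/\theta$. We have
$$\psi(yf-\theta_y)\ge(\theta_y-yf)_+=\theta(1-y\bar f)_+,$$
and so $\hat{\mathbf E}(1-y\bar f)_+\le2\epsilon'$. Thresholding $\bar f$ at a uniformly random point of $[-1,1]$ errs with probability at most $(1-y\bar f)_+/2$. The output therefore has training error at most $\epsilon'$. The same is true of an output in step 1.

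The output is a linear threshold function of at most $T$ base classifiers. Apply Lemma 4 with $G=n^T(2m+1)^{T+1}$ and $u=\delta\sqrt\epsilon/4$. Except with probability $4Ge^{-m\delta^2\epsilon/64}$, every such function with training error at most $\epsilon'$ has error at most $(1+\delta)\epsilon$. For large $C$, this probability and the one in Lemma 3 are each at most $\eta/2$. $\square$

## 3 No small-memory learner does much better

The idea is to hide each $h_i$ among decoys that resemble it but say nothing about the label on a core. The true classifiers may be jointly very informative. However, a learner with little memory must notice one of them individually before it can benefit from this. The next lemma makes that precise.

In a *protocol*, players write messages on a shared board in a fixed order. Each message depends on the writer's input, the board and private coins. We write TV for total variation distance.

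**Lemma 6** *Let independent finite random variables $X_1,X_2,\dots$ be divided among the players of a protocol whose transcript $\Pi$ has $\kappa$ bits. Let $d(j,a)$ be the TV between the law of $\Pi$ and its law given $X_j=a$.*

*(a) If $X_{j_1},\dots,X_{j_r}$ belong to different players, conditioning on $X_{j_1}=a_1,\dots,X_{j_r}=a_r$ changes the law of $\Pi$ by at most $\sum_\ell d(j_\ell,a_\ell)$ in TV.*

*(b) $\sum_j\mathbf E\,d(j,X_j)^2\le\kappa/2$.*

**Proof:** Given the inputs, the probability of a transcript $\pi$ is a product with one factor for each player. So the conditioning in (a) multiplies $\Pr[\pi]$ by $\prod_\ell r_\ell(\pi)$, where $r_\ell(\pi)=\Pr[\pi\mid X_{j_\ell}=a_\ell]/\Pr[\pi]$. Averaging the inequality $(1-\prod r_\ell)_+\le\sum(1-r_\ell)_+$ over $\pi$ gives (a).

Pinsker's inequality gives $\mathbf E\,d(j,X_j)^2\le I(X_j;\Pi)/2$, and independence gives $\sum_jI(X_j;\Pi)\le H(\Pi)\le\kappa$. This proves (b). $\square$

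A second lemma handles the test instance.

**Lemma 7** *Let $q$ be a distribution on $\{-1,1\}$. Place $a\sim q$ at a uniformly random position $J$ in a string of length $N$, and fill the other positions independently from $q$. Let $I$ be the set of positions holding the value $a$.*

*(a) Given $a$ and the string, $J$ is uniform on $I$. Also $\mathbf E[1/|I|]\le2/N$.*

*(b) The TV between $q^N$ and the law of the string given $a$ has expectation at most $1/(2\sqrt N)$.*

**Proof:** Uniformity follows from Bayes' rule. Given $a$, we have $|I|=1+\mathrm{Bin}(N-1,q(a))$, whose reciprocal has mean at most $1/(Nq(a))$. Averaging over $a$ gives (a).

Given $a$, the string has density $|I|/(Nq(a))$ with respect to $q^N$. Under $q^N$ this density has variance $(1-q(a))/(Nq(a))$, whose average over $a$ is at most $1/N$. Cauchy–Schwarz gives (b). $\square$

**Theorem 8** *Let $\mu$ be any source, let $0<\delta<1$, and suppose that $\Delta=\Delta_\mu(\epsilon)$ is finite and*
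$$s\,p\,e^{m\Delta}\le\frac{\delta^3n}{400k^5}.\tag{3}$$
*Then every $(m,s,p)$-learner has error at least $(1-\delta)\epsilon$ on some ordered pool for $\mu$ of size $n$. There is also a single pool on which all such learners have this much error when its base classifiers are put in a uniformly random order.*

### 3.1 The construction

Let $\nu$ be an $\epsilon$-core attaining $\Delta$. Draw $(h,y)\sim\mu$. Set $F=\star$ with probability $\nu(h,y)/\mu(h,y)$, and otherwise set $F=(h,y)$. Thus $F=\star$ has probability $2\epsilon$, and given this event $y$ is uniform.

A *decoy of type $i$* is a fresh bit drawn from $\Pr[h_i=\cdot\mid F]$. Let $N=\lfloor n/k\rfloor\ge n/2k$. The pool has $N$ base classifiers of each type $i$, namely $h_i$ and $N-1$ decoys. Any remaining base classifiers are constant.

**Proof of Theorem 8:** Fix the learner's random bits, and first consider a random order. Given the types of all positions, the positions $J_i$ of the $h_i$ are independent and uniform within their types.

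Cut the stream into $R=\lceil2k^2/\delta\rceil$ segments of length at most $\lceil n/R\rceil$, and treat each segment as a player. The memory states at the ends of the segments form a transcript $\Pi$ of $\kappa=pRs$ bits. Two given $J_i$ share a segment with probability at most $1/R$. So they all lie in different segments, except with probability $\delta/4$.

From now on, condition on the test example having $F=\star$. Let $W$ consist of the types, the test instance, and the values of $(F,y)$ on the training examples. Define two laws on columns by taking products over the training examples:
$$Q_i=\prod\Pr[h_i=\cdot\mid F],\qquad P_i=\prod\Pr[h_i=\cdot\mid F,y].$$
Given $W$, the decoy columns of type $i$ are independent with law $Q_i$, while the true column $H_i$ has law $P_i$.

Let $\tilde\Pi$ be the transcript obtained when *every* column of each type $i$ is drawn afresh from $Q_i$. It is generated from $W$ alone. Define $d$ as in Lemma 6 for this experiment, given $W$. Conditioning the experiment on having column $H_i$ at position $J_i$, for every $i$, gives the real law of $\Pi$. By Lemma 6(a), replacing $\Pi$ with $\tilde\Pi$ changes its joint law with $W$ and the test label by at most
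$$\delta/4+\sum_i\mathbf E\,d(J_i,H_i).\tag{4}$$

Given $W$ and $J_i$, the column $H_i$ still has law $P_i$. So Cauchy–Schwarz gives
$$\big(\mathbf E\,d(J_i,H_i)\big)^2\le\mathbf E\Big[\sum_a\frac{P_i(a)^2}{Q_i(a)}\Big]\cdot\mathbf E\Big[\sum_aQ_i(a)\,d(J_i,a)^2\Big].$$
The first factor is a product over examples. The likelihood ratio of one example is $1$ when $F\ne\star$. When $F=\star$ it is $1+y\phi(h_i)$, with $\phi$ as in (2). The first factor is therefore $(1+\Gamma(\nu,h_i))^m\le e^{m\Delta}$.

For the second factor, condition on $W$ and the test value of $h$. By Lemma 7(a), $J_i$ is then uniform on a set $I_i$ with $\mathbf E[1/|I_i|]\le2/N$. Lemma 6(b) bounds the factor by $\kappa/N$. Using (3) and $R\le3k^2/\delta$, the sum in (4) is at most
$$k\sqrt{e^{m\Delta}pRs/N}\le\delta/8 .$$

Finally, replace the test instance by one in which every $h_i$ is also a decoy. By Lemma 7(b) this costs at most $k/(2\sqrt N)\le\delta/16$ in TV. Now $(W,\tilde\Pi)$ is independent of the test label, so the prediction is wrong with probability $1/2$. The total cost was less than $\delta/2$. Removing the conditioning, the learner's error is at least $2\epsilon(1/2-\delta/2)$.

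For an ordered pool, put the types in $k$ consecutive blocks, with $h_i$ at a random position of block $i$, and use the blocks as segments. The same estimates hold. Averaging over the learner's random bits and the positions gives one ordered pool with the stated error. $\square$

### 3.2 Consequences

Suppose that $sp\le\sqrt n$ and $n\ge(400k^5/\delta^3)^4$. By Theorem 8, error below $(1-\delta)\epsilon$ requires $m>\ln n/(4\Delta_\mu(\epsilon))$. Once $n$ also exceeds a fixed polynomial in $1/(\delta\Delta_\mu(\epsilon))$, PickyCoreBoost obeys the same resource limit. It reaches $(1+\delta)\epsilon$ with high probability from $O(\delta^{-2}\log(1/\epsilon))$ times as many examples.

The point at which the gain vanishes has a familiar description. Let
$$\epsilon^*(\mu)=\tfrac12\min_{w\in\mathbb R^{k+1}}\mathbf E_\mu\Big(1-y\big(w_0+\textstyle\sum_iw_ih_i\big)\Big)_+ .$$

**Corollary 9** *Fix $\mu$ and $0<\delta<1$. If $sp\le\delta^3n/(400k^5)$, every $(m,s,p)$-learner has error at least $(1-\delta)\epsilon^*$ on some pool for $\mu$, for every $m$. Conversely, error $\epsilon^*+\delta$ is attainable on all pools with $O(1)$ passes and $O(\log n)$ examples and bits. The constants depend on $\mu$ and $\delta$.*

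**Proof:** By linear programming duality, $2\epsilon^*$ is the largest mass of a measure $\nu\le\mu$ with $\int y\,d\nu=0$ and $\int yh_i\,d\nu=0$ for all $i$. Hence $\Delta_\mu(\epsilon)=0$ exactly when $\epsilon\le\epsilon^*$. Apply Theorem 8 at $\epsilon^*$, and Theorem 5 just above it. The first claim is trivial if $\epsilon^*=0$, and the second if $\epsilon^*=1/2$. $\square$

Next let $g:\{-1,1\}^k\to\{-1,1\}$ be nonconstant. A learner *learns $g$ to error $\epsilon$* if its error is at most $\epsilon$ on every pool for every source with $y=g(h)$. Define
$$\rho(g)=\min_{\mathcal D:\ \mathbf E_{\mathcal D}g=0}\ \max_i\ \mathrm{Corr}_{\mathcal D}(h_i,g(h))^2 .$$
We have $\rho(g)=0$ exactly when the convex hulls of $g^{-1}(1)$ and $g^{-1}(-1)$ meet. So $\rho(g)>0$ exactly when $g$ is a linear threshold function.

**Corollary 10** *Let $\epsilon\le1/4$, $n\ge(25600k^5)^4$ and $\rho=\rho(g)$. If a learner with $sp\le\sqrt n$ learns $g$ to error $\epsilon$, then $g$ is a linear threshold function and*
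$$m\ge\frac{\ln n}{16\,\epsilon\rho}.$$
*Conversely, if $\rho>0$ and $n$ exceeds a fixed polynomial in $1/(\epsilon\rho)$, PickyCoreBoost learns $g$ to error $\epsilon$ with $sp\le\sqrt n$ and $m=O(\ln(1/\epsilon)\ln n/(\epsilon\rho))$.*

**Proof:** Let $\mu$ be the source given by a minimizing $\mathcal D$. Then $4\epsilon\mu$ is a $2\epsilon$-core, so $\Delta_\mu(2\epsilon)\le4\epsilon\rho$. Apply Theorem 8 with $\delta=1/4$. Conversely, every source labeled by $g$ has $\Delta_\mu(\epsilon/4)\ge\epsilon\rho/2$. Apply Theorem 5 at $\epsilon/4$, with $\delta=1/2$ and $\eta=\epsilon/2$. $\square$

## 4 The best error in $p$ passes

With a fixed number of passes, the error may stay above $\epsilon^*$, because a base classifier can become useful only after its last appearance. We now measure this effect exactly.

Let $L=pk$. *Step* $t=(j-1)k+i$ is the visit of pass $j$ to $h_i$, and we write $h^{(t)}=h_i$. Let $\mathrm{err}(F)$ be the Bayes error of predicting $y$ from $F$.

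**Definition 11 (Screening)** A *screening sequence* consists of finite random variables $F_1,\dots,F_L$, jointly distributed with $(h,y)\sim\mu$, such that (i) $F_{t-1}$ is a function of $F_t$, and (ii) $h^{(t)}$ and $y$ are independent given $F_t$. Let
$$V_p(\mu)=\sup\ \mathrm{err}(F_L),$$
where the supremum is over all screening sequences.

Informally, $F_t$ is a state of knowledge in which the classifier now arriving appears useless.

**Theorem 12** *Let $k,p\ge1$ and $0<\delta<1$.*

*(a) There are a constant $K=K(k,p,\delta)$ and a $p$-pass learner that uses $\lceil K\ln n\rceil$ examples and stores at most $K$ columns and their indices. It has error at most $V_p(\mu)+\delta$ on every ordered pool for every source $\mu$.*

*(b) Let $B=\lceil16sL^2/\delta^2\rceil$ and $n\ge kB^{(4^p-1)/3}$. For every $\mu$ and $m$, every $(m,s,p)$-learner has error at least $V_p(\mu)-\delta$ on some ordered pool for $\mu$ of size $n$.*

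Our $K$ is very large. Section 5 shows that it must be at least exponential in $k$.

### 4.1 The picky algorithm

Let $\lambda$ be a measure of mass at most one. For each value $c$ of a finite variable $F$, let $A_c$ be the $2\times2$ table of masses of $(b,y)$ on the cell $F=c$, and let $|A_c|$ be its total. Define
$$D_\lambda(b\mid F)=\sum_c|\det A_c|/|A_c|,$$
omitting empty cells. This vanishes exactly when $b$ and $y$ are independent given $F$. Each partial derivative of $\det A/|A|$ lies in $[-1,1]$, so $D_\lambda$ is 1-Lipschitz in $\lambda$ for the $\ell_1$ norm.

*PickyPartition* starts with an empty set $S$ of base classifiers. It adds an arriving $b$ to $S$ if the empirical value of $D(b\mid b_S)$ exceeds a threshold $\xi$, where $b_S$ lists the values of the members of $S$. After $p$ passes it predicts the majority training label in each cell of $b_S$.

The algorithm achieves only approximate independence, which the next lemma repairs.

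**Lemma 13** *Suppose $F_1,\dots,F_L$ satisfy (i) of Definition 11, and $D(h^{(t)}\mid F_t)\le2\xi$ for all $t$. Let $r_0=0$ and $r_t=r_{t-1}+\sqrt{2\xi+r_{t-1}}$. Then $\mathrm{err}(F_L)\le V_p(\mu)+r_L$.*

**Proof:** A nonnegative $2\times2$ table $A$ can be made singular by removing mass at most $\sqrt{|\det A|}$. Indeed, if $\det A>0$, reduce the smaller diagonal entry by $\det A$ divided by the larger one. The other case is symmetric.

Let $\lambda_0$ be the joint law of $(h,y,F_L)$. Obtain $\lambda_t\le\lambda_{t-1}$ by making this repair for $h^{(t)}$ in every cell of $F_t$, scaling the measure down on the chosen entry. By Cauchy–Schwarz, the mass removed is at most $D_{\lambda_{t-1}}(h^{(t)}\mid F_t)^{1/2}$. The Lipschitz property and induction give $\|\lambda_0-\lambda_t\|_1\le r_t$.

Introduce a removal time $\sigma\in\{1,\dots,L,\infty\}$ with $\Pr[\,\cdot\,,\sigma>t]=\lambda_t$. Let $F'_t=F_t$ if $\sigma>t$, and $F'_t=(F_t,\sigma,y)$ otherwise. This is a screening sequence, because the surviving cells have been repaired and $y$ is constant on the others. Since $F'_L=F_L$ except with probability at most $r_L$, we have $\mathrm{err}(F'_L)\ge\mathrm{err}(F_L)-r_L$. $\square$

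**Proof of Theorem 12(a):** Within a cell, the covariance of $b$ and $y$ has magnitude $4|\det A_c|/|A_c|^2$, and $b$ has variance at most one. So adding $b$ to $S$ raises $\hat{\mathbf E}[\hat{\mathbf E}[y\mid b_S]^2]$ by at least
$$\sum_c|A_c|\big(4\det A_c/|A_c|^2\big)^2\ge16\,D(b\mid b_S)^2>16\xi^2 .$$
Hence $|S|\le1/(16\xi^2)$.

Choose $\xi$ so that $r_L+2\xi\le\delta/2$. Then choose $K$ so large that, with probability at least $1-\delta/2$, the empirical and true laws of $(b_{S'},y)$ are within $\xi$ in $\ell_1$ for all $|S'|\le1/(16\xi^2)+1$. Hoeffding's inequality and a union bound provide such a $K$.

Fix such a sample. Let $F_t$ list the values, on a fresh example, of the base classifiers held just after step $t$. If $h^{(t)}$ is held, then $D(h^{(t)}\mid F_t)=0$. Otherwise it was skipped, and $D(h^{(t)}\mid F_t)\le2\xi$. The final $b_S$ determines $F_L$, so the output has error at most $\mathrm{err}(F_L)+2\xi$. Lemma 13 completes the proof. $\square$

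### 4.2 The construction

Fix a screening sequence with $\mathrm{err}(F_L)\ge V_p-\delta/2$. We use one layer of decoys for each pass. Set $R_p=1$, $N_j=BR_j^3$ and $R_{j-1}=N_jR_j$, so that $R_0=B^{(4^p-1)/3}$.

The pool consists of $k$ consecutive blocks, followed by constants if needed. Block $i$ lists, from left to right, the leaves of a tree of height $p$. This tree has $R_j$ nodes of height $j$, each with $N_j$ children. For $j\ge1$, these nodes *belong to step* $(j-1)k+i$. Each internal node $v$ has an independent, uniformly random *special child* $J_v$.

Given $J=(J_v)$, an example is generated as follows.

- Draw $(h,y,F_1,\dots,F_L)$, and give the root of block $i$ the value $h_i$.
- A node belonging to step $t$ passes its value to its special child. Each of its other children receives a fresh bit drawn from $\Pr[h^{(t)}=\cdot\mid F_t]$.

Every $J$ gives an ordered pool for $\mu$. Every node, internal or not, has a training column $X_v$ and a test value.

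**Claim 14** *Fix $J$. Given $(F_t,y)$, the value of a node belonging to step $t$ has law $\Pr[h^{(t)}=\cdot\mid F_t]$.*

**Proof:** Let $h^{(t)}=h_i$. The value is either $h_i$ itself or a bit drawn from $\Pr[h_i=\cdot\mid F_u]=\Pr[h_i=\cdot\mid F_u,y]$, for a later step $u$ of block $i$. Since $F_u$ determines $F_t$, in both cases its law given $(F_t,y)$ is $\Pr[h_i=\cdot\mid F_t,y]$. By screening, this equals $\Pr[h_i=\cdot\mid F_t]$. $\square$

### 4.3 Eliminating the steps one at a time

Fix the learner's random bits. At step $t$, record its state after it finishes the leaves below each node belonging to that step. (Trailing constants are processed with the last node of the pass.) Let $\Pi_t$ be the record through step $t$. We define three more variables.

- $Z$ consists of $J$, the values of $(h,y,F_L)$ on all $m+1$ examples, and the test values of all nodes.
- $U_t$ consists of $Z$ and, in each block, the columns of the nodes whose height is at least the number of visits to that block in steps $1,\dots,t$.
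- $W_t$ consists of the test instance, the values of $(F_t,y)$ on the training examples, and the $J_v$ for nodes belonging to steps at most $t-k$. Here $F_0$ is constant.

Thus $U_{t-1}$ determines $U_t$, $Z$ determines $W_t$, and $W_t$ determines $W_{t-1}$. The next claim says that the learner knows little beyond $W_t$.

**Claim 15** *For each $t$ there is a variable $\tilde\Pi_t$, generated from $W_t$ and fresh randomness, such that $(U_t,\Pi_t)$ and $(U_t,\tilde\Pi_t)$ are within $t\sqrt{s/B}$ in TV.*

**Proof:** The case $t=0$ is trivial. Let $t=(j-1)k+i$. Treat the $R_j$ nodes belonging to step $t$ as players. The input of a player is the list of its children's columns, which is part of $U_{t-1}$.

*Step $t$ is a protocol.* Given $U_{t-1}$, the remaining columns are produced by copying and by fresh draws. Those below different players are independent of each other and of the other blocks. The law of those below $v$ depends only on $W_t$ and the input of $v$.

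The event $\Pi_{t-1}=\pi$ is an intersection of conditions, one for each node of an earlier step. Each condition says that the leaves below that node take the learner from one state of $\pi$ to the next. Each such node lies below a single player or in another block. So conditioning on $\Pi_{t-1}$ preserves the independence, and the law below $v$ then depends only on $W_t$, $\Pi_{t-1}$ and the input of $v$.

Each player can therefore sample its leaves privately, run the learner on them, and post the resulting state. If its input is incompatible with $\Pi_{t-1}$, it posts a fixed message. This protocol is determined by $(W_t,\Pi_{t-1})$ and uses $R_js$ bits. It reproduces the law of the record of step $t$ given $(U_{t-1},\Pi_{t-1})$.

*Replacing the inputs.* Run the protocol with $\tilde\Pi_{t-1}$ in place of $\Pi_{t-1}$. By induction, this changes the joint law of $U_t$ and the record by at most $(t-1)\sqrt{s/B}$. Next replace all input columns with fresh independent draws from $Q=\prod\Pr[h_i=\cdot\mid F_t]$, where the product is over training examples. Call the resulting record $\tilde\Pi_t$. It is generated from $W_t$ alone. Define $d$ as in Lemma 6 for this last run, given $(W_t,\tilde\Pi_{t-1})$.

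Given $(U_t,\tilde\Pi_{t-1})$, the actual columns of the non-special children are already independent with law $Q$, and the special child of $v$ has column $X_v$. By Lemma 6(a), the second replacement costs at most $\sum_v\mathbf E\,d(J_v,X_v)$.

*Bounding the cost.* Condition on $W_t$, $\tilde\Pi_{t-1}$ and the test values of all nodes. Among these variables, $J_v$ enters only through the draw of the test values of the children of $v$. By Lemma 7(a) and Claim 14, $J_v$ is uniform on the set $I_v$ of children sharing the test value of $v$, and $\mathbf E[1/|I_v|]\le2/N_j$. By Claim 14 for the training examples, $X_v$ has law $Q$ even if we also condition on $J$. Lemma 6(b) now gives $\mathbf E\,d(J_v,X_v)^2\le R_js/N_j$. Summing over the players, the cost is at most
$$R_j\sqrt{R_js/N_j}=\sqrt{s/B}.\qquad\square$$

**Proof of Theorem 12(b):** The prediction is a function of $(W_L,\Pi_L)$. By Claim 15, its error is at least the Bayes error of predicting the test label from $W_L$, minus $L\sqrt{s/B}\le\delta/4$.

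The variable $W_L$ does not include the special children of the roots. It can be generated, without the test label, from the test example's $F_L$ and the test values of the roots' children. By Lemma 7(b), making all of those values fresh bits costs at most $k/(2\sqrt B)\le\delta/8$ in TV. After this change, $W_L$ is independent of the test label given $F_L$.

The error is therefore at least $\mathrm{err}(F_L)-3\delta/8\ge V_p-\delta$. Averaging over the learner's random bits and $J$ gives one ordered pool with this error. $\square$

The values $V_p(\mu)$ decrease to $\epsilon^*(\mu)$. They decrease because a screening sequence can be truncated. They are at least $\epsilon^*$ because, for a core of gain zero, the variable $F$ of Section 3.1 screens every $h_i$. Their limit is at most $\epsilon^*$ by Corollary 9 and Theorem 12(b).

## 5 Examples

Throughout this section, sample bounds refer to learners with $sp\le\sqrt n$ and to sufficiently large $n$.

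**Diverse base classifiers.** Let $y$ be uniform, and let each $h_i$ independently equal $y$ with probability $1/2+\gamma$. The core $2\epsilon\mu$ shows that $\Delta_\mu(\epsilon)\le8\epsilon\gamma^2$. So error below $\epsilon/2$ requires $\Omega(\log n/(\epsilon\gamma^2))$ examples, even though the learner knows that the $h_i$ err independently.

**OR and majority.** Under a balanced distribution, suppose $h_i=1$ with probability $a$ given one label and never given the other. Its squared correlation with the label is then $a/(2-a)$. For OR, some $i$ has $a\ge1/k$, and all can have $a=1/k$. So $\rho(\mathrm{OR})=1/(2k-1)$.

For majority with $k$ odd, we have $y\sum_ih_i\ge1$, so some correlation is at least $1/k$. The uniform distribution on $|\sum_ih_i|=1$ gives equality for all $i$. So $\rho(\mathrm{MAJ})=1/k^2$. Both functions have voting margin $\Theta(1/k)$, so the usual margin does not determine the sample complexity.

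**Decision lists.** Let $g(h)=(-1)^i$ for the first $i$ with $h_i=1$, and $g(h)=(-1)^{k+1}$ if there is none. This function is known to need exponentially large weights [20], and the same recurrence bounds $\rho$.

Let $w_1=1$, and let $w_j$ be the sum of the $w_i$ with $i<j$ and $j-i$ odd. These numbers grow like the Fibonacci numbers. For $i\le k$, put weight $w_i$ on the point whose $1$'s are at $i$ and at the $j>i$ with $j-i$ odd. Put weight $w_{k+1}-w_k$ on the point with no $1$'s. For $k\ge2$, each label has weight $w_{k+1}$, and $h_2,\dots,h_k$ are uncorrelated with the label. For $h_1$ we have $a=1/w_{k+1}$. Hence $\rho(g)=2^{-\Omega(k)}$.

Although decision lists can require many examples, they are exactly the sources for which boundedly many passes suffice.

**Proposition 16** *$V_p(\mu)=0$ for some $p$ if and only if $y$ is a decision list over $h_1,\dots,h_k$ on the support of $\mu$. If the list tests $h_1,\dots,h_k$ in order, then $V_1(\mu)=0$.*

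**Proof:** Given a list, choose $p$ so that its rules can be assigned to increasing steps that visit their variables. Suppose a cell of $F_L$ contains both labels. Then so do the cells of earlier steps that contain it.

By induction, no rule fires in the cell of its own step. Indeed, no earlier rule fires there, so all examples firing this rule have the same label, while independence would require both labels. So the whole final cell gets the default label, a contradiction.

Conversely, repeatedly delete from the support any nonempty set $\{h_i=a\}$ on which the remaining labels agree. If there is no decision list, this stops at a nonempty set $E$ in which every value taken by an $h_i$ occurs with both labels. Any measure with support $E$ can be reduced to one with the same support under which a given $h_i$ is independent of $y$: scale the nonzero entries of the table down to a common value. Do this at each of the $L$ steps, and reveal the label on the removed mass as in Lemma 13. The surviving cell contains both labels, so $V_p>0$. $\square$

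For the list $g$ above, $V_1=0$, yet Theorem 8 requires $2^{\Omega(k)}\log n$ examples for small constant error. So $K$ in Theorem 12 must be at least exponential in $k$.

**A source that one pass cannot boost.** Let $y$ be uniform. Independently of $y$, let exactly one of $h_1,h_2,h_3$ be wrong, with probabilities $1/2,1/4,1/4$. The majority vote is always correct, with margin $1/3$.

Taking $F_1$ constant and $F_2=F_3=(h_2,h_3)$ shows that $V_1\ge1/4$. In any screening sequence $h_2$ is independent of $y$ given $F_2$, so $\mathrm{err}(F_3)\le\mathrm{err}(F_2)\le\Pr[h_2\ne y]=1/4$. Thus $V_1=1/4$. In this order, and in the limit of large pools, no one-pass learner with $n^{o(1)}$ bits can guarantee an improvement on the best single $h_i$.
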